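# Converged Deep Networks Encode Their Training Data Exactly Once Weights Outnumber Data Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The encoding theorem of Ng, Luo and Qiu says that the weights of a stably converged neural network (NN) encode its training set up to some finite margin of error. We reduce the margin to zero and find the number of weights this requires. Take a tanh network of any depth, with $p$ weights and hidden layers wider than the input dimension $d$. Train it on $n$ samples with weight decay toward its initialization. For almost every dataset and initialization, every stationary point determines, together with the initialization, all $n$ inputs and labels if $p>n(d+1)$. If $p<n(d+1)$, no stationary point does. The same threshold holds layer by layer: the change in one weight matrix decomposes uniquely into one rank-one term per sample, even when $n$ far exceeds its rank.

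**Introduction**

Training changes each weight matrix of a NN by an amount that depends on the data. Ng, Luo and Qiu [1, Theorem 1] state that the converged matrices encode a continuous function approximating the dataset within a finite error $\varepsilon$. They also argue that some minimum memory capacity is needed. They quantify neither the error nor the capacity, and leave open whether the dataset can be read back from the weights. We answer these questions for tanh networks.

Consider hidden widths $m_1,\dots,m_L$, with $L\ge1$, $m_0=d$ and $m_{L+1}=1$. With the biases in the first column of each matrix, the network is

$$h^0=x,\qquad z^l=W^l(1,h^{l-1}),\qquad h^l=\tanh z^l,\qquad f_\theta(x)=z^{L+1}.\tag{1}$$

Layer $l$ has $p_l=m_l(m_{l-1}+1)$ weights, and $\theta\in\mathbb R^p$ lists all $p=\sum_l p_l$ of them. Write $\Phi_\theta(x)=\nabla_\theta f_\theta(x)$ and $q=d+1$. We assume:

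1) Every hidden width is at least $d+1$.

2) The dataset $D$ consists of $n$ pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$. Datasets that differ only in order are identified.

3) Training starts at $\theta_0$ and uses the loss
$$\mathcal L_D(\theta)=\tfrac12\sum_i(f_\theta(x_i)-y_i)^2+\tfrac\lambda2\|\theta-\theta_0\|^2,\qquad\lambda>0.$$
We also allow $\lambda=0$, meaning that $\|\theta-\theta_0\|$ is minimized subject to fitting $D$ exactly.

4) The weights $\theta$ have *converged on $D$*: for some $\alpha\in\mathbb R^n$,
$$\theta-\theta_0=\sum_i\alpha_i\Phi_\theta(x_i),\qquad y_i=f_\theta(x_i)+\lambda\alpha_i.\tag{2}$$

For $\lambda>0$, Eqn 2 is equivalent to $\nabla\mathcal L_D(\theta)=0$. It covers every local minimum, however far from $\theta_0$, and minima exist because the loss is coercive. For $\lambda=0$ it is the Lagrange condition. "Almost every" refers to Lebesgue measure, so the results hold with probability one whenever $(\theta_0,D)$ has a density.

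**Theorem 1 (Exactness of encoded memories):** *Fix $\lambda\ge0$. For almost every $(\theta_0,D)$, every $\theta$ that has converged on $D$ has the following properties, with $\theta_0$ held fixed.*

*(a) If $p>n(d+1)$, then $D$ is the only dataset of at most $n$ samples on which $\theta$ has converged.*

*(b) If $p=n(d+1)$, there are finitely many such datasets.*

*(c) If $p<n(d+1)$, there is a continuum of them.*

Proof: Step 1 reduces uniqueness to conditions on derivatives. Step 2 shows that these can be checked with the activations treated as free variables. Steps 3–5 check them, assuming $nq\le p$, and Step 6 concludes.

*Step 1: a criterion for uniqueness.* Let $\Phi:\mathbb R^d\to\mathbb R^P$ be any real-analytic map. For $\mathbf x=(x_1,\dots,x_n)$ and $\zeta=(\mathbf x,\alpha)\in\mathbb R^{nq}$, put $F(\zeta)=\sum_i\alpha_i\Phi(x_i)$. Consider three conditions on $\mathbf x$.

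- (R1) The $nq$ vectors $\Phi(x_i),\partial_1\Phi(x_i),\dots,\partial_d\Phi(x_i)$ are independent. Call their span $S(\mathbf x)$.
- (R2) For each $i$ there is $u\perp S(\mathbf x)$ such that $\langle u,\Phi\rangle$ has invertible Hessian at $x_i$.
- (R3) If $\Phi(x')$ is a nonzero multiple of $\Phi(x_i)$, then $x'=x_i$.

**Claim 1.** *If (R1)–(R3) hold for almost every $\mathbf x$, then for almost every $\zeta$ the fibre $F^{-1}(F(\zeta))$ consists of the reorderings of $\zeta$.*

We use the following fact.

(∗) If a smooth map on $\mathbb R^{nq}$ is an immersion on a set $\Omega$ of full measure, then the fibre through almost every point lies in $\Omega$.

Indeed, the image of the complement of $\Omega$ has zero $nq$-dimensional Hausdorff measure, and the map is bi-Lipschitz near each point of $\Omega$.

Let $\Omega$ be the open set where (R1) and (R2) hold and all $\alpha_i\ne0$. There $F$ is an immersion, and $dF$ has image $S(\mathbf x)$. By (∗), we need only consider pairs $\zeta,\zeta'\in\Omega$ that have the same image and are not reorderings of each other.

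For such a pair, choose a neighbourhood $B'\subset\Omega$ of $\zeta'$ that $F$ embeds as the zero set of an analytic map $G$ on an open set $O\subset\mathbb R^P$. Choose a ball $B\subset\Omega$ around $\zeta$ with $F(B)\subset O$. Take both so small that no point of $B'$ is a reordering of a point of $B$. Countably many products $B\times B'$ cover all the pairs.

If the claim fails, then for one product $G\circ F$ vanishes on a subset of $B$ of positive measure, hence on all of $B$. We obtain an analytic map $(\mathbf x,\alpha)\mapsto(\mathbf x',\alpha')$ from $B$ to $B'$ with

$$\sum_i\alpha_i\Phi(x_i)=\sum_j\alpha_j'\Phi(x_j').\tag{3}$$

Differentiation gives $S(\mathbf x)=S(\mathbf x')$. So for fixed $\mathbf x$ and $u\perp S(\mathbf x)$, the point $x'_j$ remains a critical point of $\langle u,\Phi\rangle$ as $\alpha$ varies. By (R2) for $\mathbf x'$, it follows that $\partial x'_j/\partial\alpha=0$.

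Differentiating Eqn 3 in $\alpha$ now shows that the $\Phi(x_i)$ and the $\Phi(x'_j)$ span the same $n$-dimensional space. Hence, for each $j$,
$$\Phi(x_j')=\sum_i c_i\Phi(x_i),$$
with coefficients analytic on $B$.

Suppose that $c_i$ and $c_k$ are both nonzero at some point, with $i\ne k$. The motions of $(x_i,x_k)$ form a space of dimension $2d$, so some nonzero motion fixes $x'_j$ to first order. Differentiating the last identity along it contradicts (R1). Thus exactly one coefficient is nonzero.

At a point of $B$ satisfying (R3), $\mathbf x'$ is therefore a reordering of $\mathbf x$. By independence, $\alpha'$ is the same reordering of $\alpha$. This contradicts the choice of $B$ and $B'$, and proves Claim 1.

*Step 2: the activations are free variables.*

**Claim 2.** *The coordinates of $(\theta,\mathbf x)$ and the activations $h_k(\theta,x_i)$, over all hidden neurons $k$ and all $i$, are algebraically independent functions.*

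We use Ax's theorem [2]. If analytic germs $\psi_1,\dots,\psi_r$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\psi_1,\dots,\psi_r,e^{\psi_1},\dots,e^{\psi_r})\ge r+\operatorname{rank}(d\psi),$$
where the rank is the generic rank of the Jacobian.

Take for $\psi$ the $N=p+nd$ coordinates and the $R$ functions $2z_k(\theta,x_i)$. To check the hypothesis, suppose a linear combination is constant. Let $k$ be a neuron in the highest layer that occurs in it, with coefficients $c_{k,i}$. Differentiating in a non-bias weight entering $k$ shows that $\sum_i c_{k,i}h_j(\theta,x_i)$ is constant, where $h_j$ is the corresponding input to $k$. Since $h_j$ depends nontrivially on $x$, all $c_{k,i}$ vanish. So no preactivation occurs, and the combination is trivial.

The transcendence degree is therefore at least $2N+R$. The field is generated by $2N+R$ elements: the coordinates, their exponentials and the activations. This proves Claim 2.

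Now replace each hidden activation by an indeterminate $s_k$, so that $z_k$ becomes a polynomial. A *state* $\omega=(x,s)$ assigns arbitrary real values to $x$ and $s$. We do not require $|s_k|<1$. Extend differentiation in $x$ to polynomials in $(\theta,x,s)$, layer by layer, through
$$\partial_as_k=(1-s_k^2)\,\partial_az_k.$$

A vector in $\mathbb R^p$ has one *row* for each neuron, including the output neuron. Let $E_k(\xi)$ have $\xi$ in row $k$ and zeros elsewhere. Let $w_{kj}$ be the weight from neuron $j$ to neuron $k$. For $k$ in layer $l$, the gradient $\nabla_\theta z_k$ is represented by the polynomial vector

$$Z_k=E_k(1,h^{l-1})+\sum_{j\text{ in layer }l-1}w_{kj}(1-s_j^2)Z_j,\tag{4}$$

with no sum when $l=1$. It depends only on the state below layer $l$, and $\Phi=Z_{\rm out}$. Substituting the true activations in $\Phi$ and its formal derivatives gives $\Phi_\theta$ and its true derivatives.

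Let $T(\omega)$ be the span of $\Phi,\partial_1\Phi,\dots,\partial_d\Phi$ at $\omega$. Call a subspace $U\subset\mathbb R^p$ *transverse at $\omega$* if these $q$ vectors define independent functionals on $U$. Call it *nodal at $\omega$* if, in addition, the matrix $(\langle u,\partial_a\partial_b\Phi(\omega)\rangle)_{a,b}$ is invertible for some $u\in U\cap T(\omega)^\perp$. Both properties are open in $U$ and pass to larger subspaces.

**Claim 3.** *Suppose that, for one $\theta$ and some states, $T(\omega_1)+\dots+T(\omega_{n-1})$ has dimension $(n-1)q$ and its orthogonal complement is transverse at $\omega_n$. Then (R1) holds for almost every $(\theta,\mathbf x)$. If the complement is nodal at $\omega_n$, so does (R2).*

Let $M$ have as columns the vectors $\Phi,\partial_a\Phi$ at the $n$ states. Put $\Gamma=M^\top M$ and $\Pi=(\det\Gamma)I-M\operatorname{adj}(\Gamma)M^\top$. When $\det\Gamma\neq0$, the matrix $\Pi$ is a nonzero multiple of the projection onto the orthogonal complement of the columns.

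Transversality says that the polynomial $\det\Gamma$ is not zero. Nodality says that, for a suitable constant $u$, the polynomial $\det(\langle\Pi u,\partial_a\partial_b\Phi(\omega_n)\rangle)$ is not zero. By Claim 2, substituting the true activations gives nonzero analytic functions, and these vanish only on null sets. This gives (R1), and (R2) for $i=n$. The other $i$ follow by symmetry, which proves Claim 3.

*Step 3: limits of the spaces $T(\omega)$.* Fix $\theta$ such that all minors of all weight matrices are nonzero. For $k$ in layer $L$, let $v_k\ne0$ be its output weight, and put $g_k=(\partial_az_k)_a\in\mathbb R^d$.

Call a state below layer $L$ *general* if any $d$ of the $g_k$ are independent. To get one, set $s_j=0$ for $d$ neurons in each lower layer and $s_j=1$ for the others. Any $d$ of the $g_k$ are then the rows of a product of invertible $d\times d$ matrices. The condition is the nonvanishing of a polynomial, so general states are dense.

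At a general state, each set $I$ of $q$ neurons in layer $L$ satisfies a relation

$$\sum_{k\in I}\mu_kg_k=0,\qquad\text{all }\mu_k\ne0,\tag{5}$$

which is unique up to scale. For nonzero $c_k$, the points $c_kg_k$ $(k\in I)$ are affinely independent exactly when $\sum_{k\in I}\mu_k/c_k\ne0$.

Let $\mathcal T$ be the closure, in the Grassmannian, of the set of those $T(\omega)$ that have dimension $q$.

**Claim 4.** *For every state below layer $l$, the following spaces belong to $\mathcal T$.*

*(i) The span of $Z_k$ $(k\in I)$, where $I$ is any set of $q$ neurons in a layer $l\le L$.*

*(ii) The span of*
$$Z_j\quad(j\in J)\qquad\text{and}\qquad\sum_{k\in I}c_kE_k(0,\mathbf 1_J)\quad(c^\top w_{I,J}=0),$$
*where $J$ is any set of $r$ neurons in a layer $l<L$, $1\le r\le q$, and $I$ is any set of $q$ neurons in layer $l+1$.*

First take $l=L$ in (i), with a general lower state. Put $s_k=tc_k$ for $k\in I$, with the $c_k$ nonzero and the points $c_kg_k$ affinely independent. Keep the other coordinates fixed. As $t\to\infty$,
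$$t^{-2}\Phi\to-\sum_{k\in I}v_kc_k^2Z_k,\qquad t^{-3}\partial_a\Phi\to2\sum_{k\in I}v_kc_k^3g_{k,a}Z_k.$$
The $q\times q$ matrix of coefficients is invertible. The $Z_k$ are independent at every state, because of their bias entries. So $T(\omega)$ tends to their span. Other lower states follow because $\mathcal T$ is closed.

Next suppose that (i) holds in layer $l+1$, and put $s_j=t$ for $j\in J$. By Eqn 4,
$$Z_k=-t^2\sum_{j\in J}w_{kj}Z_j+tE_k(0,\mathbf 1_J)+O(1)\qquad(k\in I).$$
The matrix $w_{I,J}$ has rank $r$. Hence $r$ combinations of these vectors, divided by $t^2$, tend to the $Z_j$. The combinations with $c^\top w_{I,J}=0$, divided by $t$, tend to the other vectors in (ii). The limits span $q$ dimensions, so (ii) holds in layer $l$. Its case $r=q$ is (i) in layer $l$. Downward induction proves Claim 4.

*Step 4: filling the hidden layers.* Let $A\subset\mathbb R^p$ be the coordinate subspace of the output row. Thus $\dim A=m_L+1\ge q+1$, and $A^\perp$ is the space of hidden weights.

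**Claim 5.** *There are $T_1,\dots,T_b,T_*\in\mathcal T$ such that $T_1+\dots+T_b$ is a direct sum and $T_1+\dots+T_b+T_*=A^\perp$.*

Order the neurons layer by layer. The *leading row* of a vector is its last nonzero row. A family of vectors is independent if, for each neuron, the vectors that lead there have independent entries in that row.

A space of type (i) has a basis leading in the $q$ rows of $I$, each with entry $(1,h^{l-1})$. Here $h^{l-1}$ can be chosen freely. A space of type (ii) has $r$ such basis vectors, leading in the rows of $J$. If we take the vectors $c$ in echelon form, its other $q-r$ basis vectors lead in distinct rows of layer $l+1$, with entry $(0,\mathbf 1_J)$.

Give each row of layer $l$ exactly $m_{l-1}+1$ vacancies, to be filled by vectors leading there. Treat the layers in the order $l=1,\dots,L$, as follows.

- While layer $l$ has at least $q$ vacancies, add a space of type (i) on $q$ rows with the most vacancies.
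- If $r$ vacancies remain, with $0<r<q$ and $l<L$, fill them with one space of type (ii). This also fills one vacancy in each of $q-r$ rows of the next layer.

Within a layer, the numbers of vacancies in different rows never differ by more than one. Since $m_l\ge q$, the first operation always finds $q$ rows with a vacancy, and the last $r$ vacancies lie in distinct rows.

In each layer, choose the vectors $(1,h^{l-1})$ successively so that they are in general linear position together with the at most one inherited vector $(0,\mathbf 1_J)$. The resulting spaces $T_1,\dots,T_b$ then form a direct sum inside $A^\perp$. Fewer than $q$ vacancies remain, in distinct rows of layer $L$. One more space $T_*$ of type (i) covers them. This proves Claim 5.

*Step 5: the output layer.*

**Claim 6.** *A subspace $U\subset A$ is transverse at some state if $\dim U\ge q$. It is nodal at some state if $\dim U\ge q+1$.*

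Fix a general lower state. For $u=(u_0,(u_k))\in A$, the value, gradient and Hessian of $\langle u,\Phi\rangle$ are
$$u_0+\sum_ku_ks_k,\qquad\sum_ku_k(1-s_k^2)g_k,\qquad\sum_ku_k(1-s_k^2)\big(\partial^2z_k-2s_kg_kg_k^\top\big).$$

Put $r=d$ for the first assertion and $r=q$ for the second. Since $\dim U>r$, there is a set $I$ of $r$ neurons such that $u\mapsto(u_k)_{k\in I}$ maps $U$ onto $\mathbb R^I$. Its kernel contains some $u^*\neq0$.

For $k\notin I$, choose $s_k=\pm1$ so that $u^*$ has nonzero value. This is possible because a nonzero affine function cannot vanish at every vertex of a cube. The gradient and Hessian of $u^*$ are then zero. For any choice of $s_k\ne\pm1$ $(k\in I)$, the gradients of elements of $U$ fill $\mathbb R^d$. So $U$ is transverse.

When $r=q$, choose $u\in U$ with $u_k(1-s_k^2)=\mu_k$ on $I$, where $\mu$ is as in Eqn 5. Its gradient vanishes, and we add a multiple of $u^*$ to make its value vanish. Take $s_k=t$ on a subset $I'\subset I$ of size $d$, and $s_k=0$ at the remaining neuron of $I$. The Hessian is
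$$-2t\sum_{k\in I'}\mu_kg_kg_k^\top+O(1),$$
which is invertible for large $t$. This proves Claim 6.

Let $\mathcal U_j$ be the closure of the set of spaces $(T(\omega_1)+\dots+T(\omega_j))^\perp$ of codimension $jq$, with $\mathcal U_0=\{\mathbb R^p\}$. Direct sums vary continuously. So if $U\in\mathcal U_j$, $T\in\mathcal T$ and $U^\perp\cap T=0$, then $U\cap T^\perp\in\mathcal U_{j+1}$.

For each $j\le n-1$ we now find $U_j\in\mathcal U_j$ that either contains $A$ or is contained in $A$.

- For $j\le b$, take $U_j=(T_1+\dots+T_j)^\perp\supset A$.
- For $j=b+1$, note that $U_b\supset A$ is transverse at some state by Claim 6, hence at a dense set of states. Choose such states with $T(\omega)\to T_*$. By compactness, a subsequence of the spaces $U_b\cap T(\omega)^\perp$ converges to some $U_{b+1}\in\mathcal U_{b+1}$. It lies in $U_b\cap T_*^\perp=A$.
- For larger $j$, take $U_j=U_{j-1}\cap T(\omega)^\perp$, with $\omega$ supplied by Claim 6.

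We have $\dim U_{n-1}=p-(n-1)q$. By Claim 6, this space is transverse at some state if $p\ge nq$, and nodal at some state if $p>nq$. By openness, the same is true of a nearby space $(T(\omega_1)+\dots+T(\omega_{n-1}))^\perp$. Claim 3 gives (R1) almost everywhere for $p\ge nq$, and (R2) almost everywhere for $p>nq$.

*Step 6: from almost every $\theta$ to every converged $\theta$.* We first check (R3). Fix $x$, and suppose the weights below layer $l$ satisfy $h^{l-1}(x')\ne h^{l-1}(x)$ for all $x'\ne x$. The pairs $(x',W^l)$ with $x'\ne x$ and $z^l(x')=z^l(x)$ form a submanifold of codimension $m_l>d$. Its projection to the space of matrices $W^l$ is null. By induction and Fubini's theorem, for almost every $(\theta,x)$,

$$h^l(x')=h^l(x)\ \Longrightarrow\ x'=x\qquad(0\le l\le L).\tag{6}$$

The output row of $\Phi_\theta(x)$ is $(1,h^L(x))$, so (R3) follows.

Write $F_\theta$ for the map $F$ built from $\Phi_\theta$. Outside a null set $\mathcal N$ of triples $(\theta,\mathbf x,\alpha)$, the fibre of $F_\theta$ through $(\mathbf x,\alpha)$ is as follows. (The exceptional sets used are $\sigma$-compact, so Fubini's theorem applies.)

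- If $p>nq$, it consists of reorderings, by Claim 1, and $F_\theta$ is an immersion there.
- If $p=nq$, it is discrete, by (R1) and (∗). It is definable in the real exponential field, which is o-minimal [3]. Discrete sets definable in an o-minimal structure are finite.
- If $p<nq$, it is locally a manifold of dimension at least $nq-p$. This is the constant rank theorem, applied where $dF_\theta$ has its maximal rank.

In the last case we may also assume that $\mathbf x$ varies along the fibre. This is clear if the $\Phi_\theta(x_i)$ are independent, since they then determine $\alpha$. If they are dependent for generic $\mathbf x$, they generically span the linear hull of $\Phi_\theta(\mathbb R^d)$, so every nearby $\mathbf x'$ occurs in the fibre.

Finally, consider the smooth map
$$\Xi(\theta,\mathbf x,\alpha)=\Big(\theta-F_\theta(\mathbf x,\alpha),\ \mathbf x,\ \big(f_\theta(x_i)+\lambda\alpha_i\big)_i\Big).$$
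Its domain and target have the same dimension, so $\Xi(\mathcal N)$ is null. Eqn 2 says precisely that $\Xi(\theta,\mathbf x,\alpha)=(\theta_0,D)$. Hence, if $(\theta_0,D)\notin\Xi(\mathcal N)$, *every* solution of Eqn 2 lies outside $\mathcal N$.

The datasets of $n$ samples on which $\theta$ has converged are those given by $y_i'=f_\theta(x_i')+\lambda\alpha'_i$, with $(\mathbf x',\alpha')$ in the fibre. A smaller dataset would give a point of the fibre with some $\alpha_i'=0$. Then $x_i'$ could be varied freely, which is impossible in a finite fibre. Statements (a)–(c) follow. ∎

Thus the residuals $y_i-f_\theta(x_i)$, which make up the margin of error in [1], are themselves stored in the weights, along with the inputs. For example, take $d=10$ and three hidden layers of width 100, so that $p=21{,}401$. This network encodes almost every dataset of 1,945 samples exactly, and almost no dataset of 1,946 samples.

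Two consequences concern training that stops before convergence.

**Corollary:** *Let $p>n(d+1)$.*

*(i) Let $\lambda>0$. For almost every $(\theta_0,D)$, every stationary point $\theta^*$ of $\mathcal L_D$ and every compact set $\mathcal K$ of $n$-sample datasets, there is $C$ such that*
$$\operatorname{dist}(D',D)\le C\big(\|\nabla\mathcal L_D(\theta)\|+\|\nabla\mathcal L_{D'}(\theta)\|\big)$$
*for all $\theta$ near $\theta^*$ and all $D'\in\mathcal K$. The distance is Euclidean, minimized over orderings.*

*(ii) Run gradient descent with step $\eta$ on the unregularized squared loss. For almost every $(\eta,\theta_0,D)$ and every $t\ge1$, only finitely many $n$-sample datasets lead from $\theta_0$ to the same $\theta_t$. For $t=1$, only $D$ does.*

Proof: (i) The map $\theta\mapsto\theta_0+\lambda^{-1}\nabla\mathcal L_D(\theta)$ does not depend on $\theta_0$. By Sard's theorem, almost every $\theta_0$ is a regular value. The Hessian at $\theta^*$ is then invertible, so $\|\theta-\theta^*\|\le C_1\|\nabla\mathcal L_D(\theta)\|$ nearby.

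By Step 6, the map $D'\mapsto\nabla\mathcal L_{D'}(\theta^*)$ vanishes only at reorderings of $D$, and is an immersion there. Compactness gives $\operatorname{dist}(D',D)\le C_2\|\nabla\mathcal L_{D'}(\theta^*)\|$ on $\mathcal K$. The two bounds combine because $\nabla\mathcal L_{D'}$ is Lipschitz near $\theta^*$, uniformly over $\mathcal K$.

(ii) The quotient $(\theta_t-\theta_0)/\eta$ is analytic in $(\eta,\theta_0,D)$. At $\eta=0$ it equals $tF_{\theta_0}(\mathbf x,(y_i-f_{\theta_0}(x_i))_i)$. So it is an immersion in $D$ almost everywhere, and (∗) and o-minimality give finiteness. For $t=1$ the same formula holds for every $\eta$, and Claim 1 applies. ∎

Some assumption on the widths is necessary. Suppose $m_1<d$ and $n>m_1$. Choose $\xi\ne0$ annihilated by the first-layer weights, and $\tau\ne0$ with $\sum_i\tau_i\alpha_i\,\partial f/\partial z^1(x_i)=0$. Replacing each $x_i$ by $x_i+\tau_i\xi$ preserves Eqn 2, however large $p$ is.

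Exceptional initializations must also be excluded. If $\theta_0=0$, the network whose only nonzero weight is the output bias $\sum_iy_i/(n+\lambda)$ is stationary for $\lambda>0$. It records nothing about the inputs.

We next ask where the memories are located. Put $\delta^l=\partial f_\theta/\partial z^l$. The part of Eqn 2 belonging to layer $l$ is the matrix decomposition

$$W^l-W_0^l=\sum_{i=1}^n\alpha_i\Phi^l(x_i),\qquad\Phi^l(x)=\delta^l(x)\,(1,h^{l-1}(x))^\top,\tag{7}$$

where $\delta^l$ and $h^{l-1}$ are computed from the converged network.

**Theorem 2 (Geometry of exactly encoded memories):** *Let $l$ be the output layer, or a hidden layer of width at least $d+2$. For almost every $(\theta_0,D)$ and every $\theta$ that has converged on $D$, the following holds. If $p_l>n(d+1)$, then Eqn 7 is, up to order, the only representation of $W^l-W^l_0$ as a sum of at most $n$ terms $\alpha\Phi^l(x)$. In particular, $\theta$, $\lambda$ and the single initial matrix $W_0^l$ determine $D$. If $p_l<n(d+1)$, there is a continuum of representations.*

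Proof: Apply Steps 1, 2 and 6 to $\Phi^l$. The last assertion is again the constant rank theorem. Condition (R3) follows from Eqn 6, since proportional nonzero matrices $\Phi^l$ have the same $h^{l-1}$. It remains to verify (R1) and (R2) when $p_l>nq$.

*The output layer.* Start with $U=A$ and apply Claim 6 $n$ times, intersecting with $T(\omega)^\perp$ each time. This gives the hypothesis of Claim 3.

*The last hidden layer.* Here $\Phi^L=\sum_kv_k(1-s_k^2)E_k(1,h^{L-1})$. The first limit in Claim 4 shows that $\mathcal T$ contains the span of $E_k(1,h)$ $(k\in I)$, for every $h$ and every set $I$ of $q$ neurons.

Place $n-1$ such spaces as in Step 4. Their orthogonal complement $U\in\mathcal U_{n-1}$ is a direct sum of subspaces of the individual rows, with dimensions differing by at most one. Both $\dim U$ and $m_L$ are at least $d+2$. So $U$ contains nonzero vectors $E_k(\xi_k)$ for $d+2$ different neurons $k$.

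Choose a general lower state at which all $e_k=\xi_k\cdot(1,h^{L-1})$ are nonzero. By the criterion following Eqn 5, we can choose nonzero $c_k$ so that any $d+1$ of the points $\rho_k=c_kg_k$ are affinely independent. Scale $\xi_k$ so that $v_ke_kc_k^2=-1$ at this state, and put $s_k=tc_k$.

Divide the value, gradient and Hessian of $\langle E_k(\xi_k),\Phi^L\rangle$ by $t^2$, $t^3$ and $t^4$ respectively. As $t\to\infty$ they tend to
$$1,\qquad-2\rho_k,\qquad6\rho_k\rho_k^\top.$$
The limiting values and gradients have rank $q$. Their kernel is spanned by the affine relation $\sum\nu_k=0$, $\sum\nu_k\rho_k=0$, in which every $\nu_k\ne0$.

The matrix $\sum\nu_k\rho_k\rho_k^\top$ is invertible. For if it annihilates $\xi$, then the numbers $\nu_k(\rho_k\cdot\xi)$ form another affine relation. So $\rho_k\cdot\xi$ does not depend on $k$, and $\xi=0$. Therefore $U$ is nodal for large $t$. Openness and Claim 3 give (R1) and (R2) almost everywhere.

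*Earlier layers.* Set the biases above layer $l$ to zero and multiply $W^{l+1}$ by $\tau$. Then $f_\theta/\tau$ extends analytically to $\tau=0$, where it equals $c\cdot h^l$. The row $c$ is the product of the upper weight matrices, and can be prescribed freely.

So $\Phi^l/\tau$ converges, with its derivatives, to the corresponding map for a network whose last hidden layer is $l$. By the previous case and openness, (R1) and (R2) hold at one point $(\theta,\mathbf x)$ with $\tau\ne0$. The analytic determinants in Claim 3 are thus not identically zero, and the conditions hold almost everywhere. ∎

Between two layers of width $m$, the singular value decomposition used in [1] has at most $m$ terms. Eqn 7 stays unique for all $n<m(m+1)/(d+1)$, and each of its terms identifies one training sample. Both theorems also hold for the logistic activation, which reduces to tanh by an invertible linear change of parameters within each layer.

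**Previous Works**:

Haim et al. [4] reconstructed training samples in experiments by solving stationarity equations like Eqn 2. Loo et al. [5] proved that the data can be recovered from the initial and final weights in the infinite-width limit. The closest result is that of Iurada, Bombari, Tommasi and Mondelli [6]. They proved approximate identification of the samples for random features when $p\gg nd$, and proposed from experiments that $p\approx nd$ is also the threshold for deep networks. Theorem 1 proves such a law with every layer trained, at every depth, with exact recovery and a matching converse.

Amir et al. [7] showed that $2n(d+1)+1$ generic analytic neurons separate all signed measures with at most $n$ atoms. That statement covers every dataset, and the output-layer case of Theorem 2 is close to it. It uses one measurement per neuron, whereas Theorem 1 makes every weight count. Wang, Lee and Lei [8] give a reconstruction algorithm from one gradient of a wide network. Dimitrov et al. [9] give one for ReLU networks and batches smaller than a layer's dimensions. Refael et al. [10] show non-uniqueness for the max-margin equations of homogeneous networks. Memory capacity in the sense of [11] counts the labels that can be fitted at given inputs, and does not address recovery of the inputs.

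Step 1 is a real-analytic version of a known argument for secant varieties, based on Terracini's lemma, weak defectivity and the trisecant lemma [12]. The corresponding uniqueness theorem for symmetric tensors is in [13]. Proving independence of tangent spaces by degeneration follows the tradition of [14, 15]. Sending $s_k$ to infinity amounts to approaching a pole of tanh, and Fefferman [16] used these poles to recover weights from a network's function. The new part of the proof is the use of free activations to fill an entire deep network with tangent spaces without losing a dimension.

**Conclusion**

A dataset of $n$ samples has $n(d+1)$ real coordinates. For the networks studied here, one weight more than this suffices for every converged network to encode almost every dataset exactly, and one weight fewer does not. The same count governs each layer of width at least $d+2$.

The conclusion is stronger than that of [1], but the setting is narrower: tanh or logistic activations, one real output, generic data, and regularization toward a known generic initialization. The theorems do not supply an efficient decoder. We have not settled uniqueness at $p=n(d+1)$, for discrete labels, or for the limit of unregularized gradient descent.
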